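# The Limits of Greedy Sampling: Matching Value-Oracle Bounds for Monotone Submodular Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-size determinantal point processes (k-DPPs) belong to a family of distributions that weight a $k$-subset $X$ of $N$ points by $e^{h(X)}$, with $h$ submodular. Each such distribution maximizes a score: the expected value of $h$ plus the entropy. Grosse et al. (2024) proved that a greedy sampler attains a $(1-1/e)$ fraction of this score when all marginal gains exceed $(1/k)\log k!$. We determine how far this theorem can be improved for monotone submodular $h$ with $h(\varnothing)=0$, accessed through value queries. If $\Phi(\beta)$ is the log-partition function of $\beta h$, the answer is
$$\int_{1/e}^{1}\Phi(\beta)\,\frac{d\beta}{\beta}.$$
An annealed greedy sampler reaches this score with $Nk$ queries. Conversely, for large $N/k$ and *every* possible shape of $\Phi$, no sampler with $\binom Nk^{\delta(\varepsilon)}$ queries beats it by a factor $1+\varepsilon$ on all instances of approximately that shape. We also show that small total variation error requires $e^{\Theta(\sigma^2k)}$ queries in the worst case when marginal gains are at most $\sigma$, for $\sqrt{\log k/k}\ll\sigma\le1$ and even $N\ge 2k$. The lower bounds concern the general submodular theorem. They do not apply to k-DPPs themselves.

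## 1 INTRODUCTION

Determinantal point processes go back to Macchi (1975). Their fixed-size version, the k-DPP (Kulesza and Taskar, 2011), is a standard model for a random set of diverse points. Its repulsion can be expressed by saying that the logarithm of its mass function is submodular. The same property underlies models built from coverage or information gain (Djolonga and Krause, 2014).

Grosse et al. (2024) used this property to analyze a cheap sampler, which draws each new point from the softargmax of the marginal gains. They measured its quality by a score that adds diversity within a sample to entropy across samples, and showed that the ratio $1-1/e$ of Nemhauser et al. (1978) carries over. Their main theorem covers every submodular function with sufficiently large marginal gains.

In a narrow sense the constant is optimal. Multiplying $h$ by a huge number makes entropy irrelevant, and then the lower bound of Nemhauser and Wolsey (1978) applies. But this limit turns sampling into optimization. It says nothing about instances in which entropy matters, which are the reason for introducing the score. We ask what can be guaranteed on those.

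After fixing notation in §2, we show in §3 that, for monotone submodular $h$, an annealed greedy sampler achieves the logarithmic average of the optimal scores over inverse temperatures in $[1/e,1]$. We also remove the slope condition from the theorem of Grosse et al. and sharpen its ratio. Our main result, in §4.1, is a matching value-oracle lower bound for large $N/k$, which holds whichever way the optimal score depends on temperature. In §4.2 we turn to total variation distance, which Grosse et al. left for future work, and show that small marginal gains do not make accurate sampling tractable in this class. Full proofs are in the appendix.

## 2 LOG-SUBMODULAR POINT PROCESSES

Let $\mathbb X$ be a set of $N$ points, let $1\le k<N$, and let $\mathcal X$ be the collection of its $k$-subsets. Write $\Delta_h(x\mid X)=h(X\cup\{x\})-h(X)$. We call $h:2^{\mathbb X}\to\mathbb R$ *admissible* if $h(\varnothing)=0$ and $h$ is monotone and submodular. An example is $h(X)=\log\det(\alpha L_{XX})$, for a positive definite Gram matrix $L$ and $\alpha\ge1/\lambda_{\min}(L)$.

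The *score* of a distribution $p$ on $\mathcal X$ is
$$H(p)=\mathbb E_{X\sim p}\,h(X)+\mathcal H(p),$$
where $\mathcal H$ is Shannon entropy and logarithms are natural. Define
$$\Phi_h(\beta)=\log\sum_{X\in\mathcal X}e^{\beta h(X)},\qquad H_0=\Phi_h(0)=\log\binom Nk,\qquad H^*=\Phi_h(1).$$
The target distribution is $p^*(X)=e^{h(X)-H^*}$, which in the example is the k-DPP. Since
$$D_{\rm KL}(p\,\|\,p^*)=H^*-H(p), \tag{1}$$
the optimal score is $H^*$. Likewise, $\Phi_h(\beta)$ is the optimal score for $\beta h$.

A *$Q$-query sampler* is a randomized algorithm that evaluates $h$ on at most $Q$ adaptively chosen sets, of any size, and returns an element of $\mathcal X$. Its computation is unrestricted.

## 3 ANNEALED GREEDY APPROXIMATION

### 3.1 Motivation

The greedy policy treats one unit of marginal gain as worth one unit of entropy at every step. However, gain collected early reduces the gains available later, while entropy collected early has no such effect. This suggests discounting early gains. The distorted greedy method for submodular optimization with linear costs rests on the same observation (Feldman, 2021; Harshaw et al., 2019), and we borrow its schedule.

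### 3.2 Method

At step $i=1,\dots,k$, draw a point not yet selected according to
$$\pi(x\mid X_{1:i-1})\propto\exp\big(\beta_i\,\Delta_h(x\mid X_{1:i-1})\big). \tag{2}$$
The greedy sampler of Grosse et al. takes $\beta_i=1$. The *annealed* sampler takes $\beta_i=(1-1/k)^{k-i}$, with $\beta_k=1$. Both use at most $Nk$ queries. We write $p_{\rm greedy}$ and $p_{\rm ann}$ for the laws of the resulting unordered sets.

### 3.3 Approximation Guarantees

Our point of comparison is the following result.

**Theorem (Grosse et al., 2024).** *If $h$ is submodular, $h(\varnothing)=0$, and all marginal gains exceed $(1/k)\log k!$, then $H(p_{\rm greedy})\ge(1-1/e)H^*$.*

For a function $\Phi$ on $[0,1]$, set
$$\mathcal I[\Phi]=\int_{1/e}^1\Phi(\beta)\,\frac{d\beta}{\beta}=\int_0^1\Phi(e^{-s})\,ds.$$

**Theorem 1.** *For every admissible $h$,*
$$H(p_{\rm ann})\ \ge\ \frac1k\sum_{i=1}^k\Phi_h(\beta_i)\ \ge\ \mathcal I[\Phi_h].$$

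The proof compares step $i$ with the optimal distribution *at that step's own temperature*. The schedule makes these comparisons telescope. By Eq. (1), the result can be written as
$$D_{\rm KL}(p_{\rm ann}\,\|\,p^*)\le\int_{1/e}^1(1+\log\beta)\,\Phi_h'(\beta)\,d\beta\le\frac1e\,\mathbb E_{p^*}h.$$
The term $H_0$, which grows as a grid is refined, has dropped out.

To obtain a ratio, let $\theta_h=H_0/H^*\in(0,1]$. Since $\Phi_h(\beta)\ge\max\{H_0,\beta H^*\}$ on $[0,1]$, we have $\mathcal I[\Phi_h]\ge\rho(\theta_h)H^*$, where
$$\rho(\theta)=\int_0^1\max\{\theta,e^{-s}\}\,ds=\begin{cases}1-1/e,&\theta\le1/e,\\ 1-\theta\log(1/\theta),&\theta\ge1/e.\end{cases}$$
The original sampler already satisfies this weaker bound, without any slope condition beyond monotonicity.

**Theorem 2.** *For every admissible $h$, $\ H(p_{\rm greedy})\ge\rho(\theta_h)H^*\ge(1-1/e)H^*$.*

The slope condition served to pay for the entropy lost when the order of the points is forgotten. We avoid it by charging this loss step by step, and never charging a step more entropy than it produced.

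The original sampler does not, however, satisfy Theorem 1.

**Example 1.** Fix $k\ge3$ and $x_0\in\mathbb X$. Let $A=(1+2/k)\log N$ and
$$h(X)=A\min\{1,\ \mathbf 1[x_0\in X]+|X|/k\}.$$
Every $k$-set has value $A$. Hence $p^*$ is uniform, $H^*=H_0+A$, and $\mathcal I[\Phi_h]=H_0+(1-1/e)A$.

The greedy sampler picks $x_0$ first, except with probability at most $Ne^{-A(1-1/k)}=N^{-(k-2)/k^2}$. Its entropy is therefore at most $\log\binom{N-1}{k-1}+O_k(1)=H_0-\log N+O_k(1)$. As $N\to\infty$, it secures at most a fraction $2/(k+2)+o(1)$ of the available improvement $A$ over $H_0$.

## 4 LOWER BOUNDS

### 4.1 The Integral Is Optimal for Every Profile

Call $\varphi:[0,1]\to\mathbb R$ a *profile* if

- $\varphi(0)=1$,
- $\varphi$ is convex and non-decreasing, and
- $\varphi(\beta)/\beta$ is non-increasing on $(0,1]$.

For every admissible $h$, the function $\Phi_h/H_0$ is a profile. The last condition is the monotonicity of $\ell_\beta$ norms. The next theorem shows that every profile occurs approximately, and that it occurs on a hard instance.

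**Theorem 3.** *For every $\varepsilon>0$ there are $\delta>0$ and $C$ with the following property. Let $N\ge Ck$, let $\varphi$ be any profile, and consider any sampler with at most $\binom Nk^{\delta}$ queries. There is an admissible $h$ with*
$$\max_{\beta\in[0,1]}\big|\Phi_h(\beta)-H_0\varphi(\beta)\big|\le\varepsilon H_0\varphi(1)$$
*on which the sampler's output law $p$ satisfies*
$$H(p)\le(1+\varepsilon)\,\mathcal I[\Phi_h].$$

The sampler may know $\varphi$ in advance. Once $k$ is large, the query budget exceeds any fixed polynomial in $N$.

The idea is to write $\varphi-1$ as a nonnegative combination of hinges $(\beta-\tau)_+$ and to realize each hinge by one layer in a nested family of subsets of $\mathbb X$. Placing a fraction $t$ of the sample in a layer costs entropy $\tau t$, in normalized units. The target earns value $t$ in return, by using a hidden set. A sampler that cannot find this set earns only $1-e^{-t}$. The two optimal trade-offs are
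$$\max_{t\in[0,1]}(\beta t-\tau t)=(\beta-\tau)_+,\qquad \max_{t\in[0,1]}(1-e^{-t}-\tau t)=\int_0^1(e^{-s}-\tau)_+\,ds. \tag{3}$$
The second expression is $\mathcal I$ applied to the first. Since $\mathcal I$ is linear, the layers add up.

One choice of profile settles the ratio in Theorem 2.

**Corollary 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $C$ such that, for $N\ge Ck$ and $\theta\in(0,1]$, every sampler with at most $\binom Nk^\delta$ queries has $H(p)\le(\rho(\theta)+\varepsilon)H^*$ on some admissible $h$ with $|\theta_h-\theta|\le\varepsilon$.*

Thus, among guarantees that depend only on $\theta_h$, the sampler of Grosse et al. is asymptotically optimal. Its constant $1-1/e$ cannot be raised even when $H_0$ is a $1/e$ share of the optimal score. It can be raised for every larger share.

### 4.2 Total Variation at High Temperature

The instances above generally have large marginal gains. One might hope that sufficiently small gains allow accurate sampling. They do not, until they are nearly small enough for uniform sampling to work.

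**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $k\ge2$, let $N\ge2k$ be even, and let $C\sqrt{\log k/k}\le\sigma\le1$. For every sampler with at most $e^{c\sigma^2k}$ queries, there is an admissible $h$ with all marginal gains in $[0,\sigma]$ on which*
$$d_{\rm TV}(p,p^*)\ge1-e^{-c\sigma^2k}\qquad\text{and}\qquad D_{\rm KL}(p\,\|\,p^*)\ge c\sigma^2k.$$

*(b) For every admissible $h$ with marginal gains in $[0,\sigma]$, the uniform distribution $u$ satisfies $D_{\rm KL}(u\,\|\,p^*)\le\sigma^2k/8$. Resampling from $Q$ uniform proposals has total variation error at most $e^{\sigma^2k/2}/Q$.*

Part (b) is standard, and shows that both rates in part (a) are right up to constants. For part (a) we hide a balanced partition and give a small bonus to unbalanced sets. The bonus is confined to sets of size near $k$, where the curvature of a concave function of $|X|$ keeps $h$ submodular.

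## 5 RELATED WORK

Besides Grosse et al. (2024), the closest work on log-partition functions is Djolonga et al. (2018), who obtain a $(1-1/e)$ guarantee for sums of $M^\natural$-concave functions. Bian et al. (2019) approximate the mean-field objective without a size constraint. Our Lemma 2 uses the modular upper bounds that Djolonga and Krause (2014) applied to partition functions.

Mitra et al. (2021) maximize the sum of a monotone continuous submodular function and a nonnegative concave one, losing essentially a factor $1-1/e$ on the first term only. With entropy as the concave term, this is a mean-field analogue of the bound $\Phi_h(1-1/e)$. Theorem 1 implies that bound by Jensen's inequality, and is strictly stronger unless $\Phi_h$ is affine on $[1/e,1]$.

For optimization with linear costs, the trade-off between value $1-e^{-t}$ and cost $t$ is due to Feldman (2021), and Bodek and Feldman (2022) proved it optimal. Jin et al. (2021) give a related logarithmic guarantee. These results are the counterparts of a single hinge in Eq. (3). Our bounds concern the entropy of the output law and prescribe the entire curve $\Phi_h$.

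Hiding a set behind a function of cardinality is the method of Nemhauser and Wolsey (1978) and Vondrák (2013), and Lemma 4 is a gadget of this standard type. Hidden balanced partitions appear in Feige et al. (2011). Gotovos et al. (2015) and Rebeschini and Karbasi (2015) prove rapid mixing for log-submodular models under conditions that limit the interactions between points. Theorem 4 shows that, at fixed size, a bound on marginal gains is no substitute for such conditions.

Determinants have more structure than submodularity. They admit exact and rapidly mixing samplers (Kulesza and Taskar, 2011; Anari et al., 2016). Moreover, Deshpande and Vempala (2006) showed that $p_{\rm greedy}\le k!\,p^*$ for k-DPPs, and Epperly (2026) uses related estimates for low-rank approximation. Our lower bounds show that such results must use that extra structure.

## 6 CONCLUSION

For monotone submodular functions in the value-oracle model, we identified the best score that an efficient sampler can guarantee as $k$ and $N/k$ grow. It is the logarithmic average of the log-partition function over $[1/e,1]$. The original greedy sampler achieves the optimal ratio as a function of the entropy share $\theta_h$, and annealing achieves the optimal guarantee as a function of the whole curve. We have not determined the exact limit when $N/k$ is bounded, nor the sharp constants in Theorem 4.

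# Supplementary Materials

Appendix 1 proves the guarantees of §3, and Appendix 2 the lower bounds of §4.

## 1 PROOFS OF THE GUARANTEES

Let a sequential policy select distinct points $x_1,\dots,x_k$. Put $G_i=\{x_1,\dots,x_i\}$, let $p$ be the law of $G_k$, and define
$$f_i=\mathbb E\,h(G_i),\qquad d_i=\log(N-i+1)-\mathcal H(x_i\mid x_{1:i-1}),\qquad b_i=\log\frac{N-i+1}{k-i+1}.$$
The $b_i$ are non-decreasing and sum to $H_0$.

**Lemma 1.** $\mathcal H(p)\ge\sum_i(b_i-d_i)_+$.

*Proof.* The set $G_k$ is a function of the sequence. By the chain rule for mutual information,
$$\mathcal H(G_k)=\sum_i\big[\mathcal H(x_i\mid x_{1:i-1})-\mathcal H(x_i\mid G_k,x_{1:i-1})\big].$$
Every bracket is nonnegative. Given $G_k$ and $x_{1:i-1}$, there are only $k-i+1$ candidates for $x_i$, so the $i$th bracket is also at least $b_i-d_i$. ∎

**Lemma 2.** *If $h$ is admissible and step $i$ follows Eq. (2) with parameter $\beta\ge0$, then*
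$$\beta(f_i-f_{i-1})-d_i\ \ge\ \frac1k\big(\Phi_h(\beta)-H_0-\beta f_{i-1}\big)_+.$$

*Proof.* Fix $G=G_{i-1}$ and let $w_x=e^{\beta\Delta_h(x\mid G)}$. Then $w_x\ge1$, with equality on $G$. Define
$$a(G)=\log\Big(\frac1{N-i+1}\sum_{x\notin G}w_x\Big)\ge0.$$
For the softargmax distribution, the expectation of $\log w_x$ plus the entropy equals $\log\sum_{x\notin G}w_x$. Hence the left side of the lemma equals $\mathbb E\,a(G)$.

Monotonicity and submodularity give $h(X)\le h(G)+\sum_{x\in X}\Delta_h(x\mid G)$. By Maclaurin's inequality,
$$e^{\Phi_h(\beta)}\le e^{\beta h(G)}\sum_{X\in\mathcal X}\prod_{x\in X}w_x\le e^{\beta h(G)}\binom Nk\Big(\frac1N\sum_{x\in\mathbb X}w_x\Big)^k\le e^{\beta h(G)+H_0+ka(G)}.$$
The last step holds because omitting weights equal to $1$ cannot lower the mean. Take logarithms and expectations, and combine with $a(G)\ge0$. ∎

**Proof of Theorem 1.** Set $\beta_0=(1-1/k)\beta_1$, so that $\beta_{i-1}=(1-1/k)\beta_i$ for all $i$. Lemma 2 gives
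$$\beta_if_i-\beta_{i-1}f_{i-1}-d_i\ge\big(\Phi_h(\beta_i)-H_0\big)/k.$$
Sum over $i$, using $f_0=0$ and $\beta_k=1$. Adding $\mathcal H(p)\ge H_0-\sum_id_i$ from Lemma 1 proves the first inequality.

For the second, let $w(s)=(1-1/k)^{\lfloor ks\rfloor}$, so that $\frac1k\sum_i\Phi_h(\beta_i)=\int_0^1\Phi_h(w(s))\,ds$. For $t=(j+r)/k$ with $j$ an integer and $r\in[0,1]$,
$$\int_0^tw(s)\,ds=1-(1-1/k)^j(1-r/k)\ge1-e^{-t}.$$
Thus $D(t)=\int_0^t(w(s)-e^{-s})\,ds\ge0$. The function $\mu(s)=\Phi_h'(e^{-s})$ is nonnegative and non-increasing. By convexity and integration by parts,
$$\int_0^1\big[\Phi_h(w(s))-\Phi_h(e^{-s})\big]ds\ge\int_0^1\mu D'=\mu(1)D(1)-\int_0^1\mu'D\ge0.\qquad∎$$

**Proof of Theorem 2.** Let $A=H^*-H_0$ and $U_i=f_i+\sum_{j\le i}(b_j-d_j)_+$. Then $U_0=0$ and $U_i\ge f_i$, and Lemma 1 gives $H(p_{\rm greedy})\ge U_k$. By Lemma 2 with $\beta=1$,
$$U_i-U_{i-1}\ge(f_i-f_{i-1}-d_i)+b_i\ge b_i+(A-U_{i-1})_+/k.$$
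Fix $t\in[0,1]$ and put $t_i=\min\{1,(tk-i+1)_+\}$, so that $\sum_it_i=tk$. Since $t_i\in[0,1]$,
$$U_i\ge(1-t_i/k)U_{i-1}+b_i+t_iA/k.$$
With $w_i=\prod_{j>i}(1-t_j/k)$, iteration yields $U_k\ge\sum_iw_i(b_i+t_iA/k)$.

Telescoping shows that
$$c:=\frac1k\sum_iw_it_i=1-\prod_i(1-t_i/k)\ge1-e^{-t}.$$
Also $w_i=1$ whenever $t_i<1$, so $\frac1k\sum_iw_i=c+1-t$. Both $w_i$ and $b_i$ are non-decreasing, so Chebyshev's sum inequality gives $\sum_iw_ib_i\ge(c+1-t)H_0$. Therefore
$$U_k\ge c(A+H_0)+(1-t)H_0\ge(1-e^{-t})H^*+(1-t)H_0.$$
Choose $t=\min\{1,\log(1/\theta_h)\}$. ∎

## 2 PROOFS OF THE LOWER BOUNDS

**Lemma 3.** *Let $h_0$ be admissible, and let $h_R$ be a random admissible function with $\Pr[h_R(X)\ne h_0(X)]\le\xi$ for every fixed $X\subseteq\mathbb X$. Let $p_R$ be the output law of a $Q$-query sampler on $h_R$, and let $\mathcal E_R=\{X\in\mathcal X:h_R(X)\ne h_0(X)\}$. Then*
$$\mathbb E_R\,p_R(\mathcal E_R)\le(Q+1)\xi.$$
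*Moreover, for every $R$, the score of $p_R$ under $h_R$ satisfies*
$$H(p_R)\le\log2+\Phi_{h_0}(1)+p_R(\mathcal E_R)\,\Phi_{h_R}(1).$$

*Proof.* Fix the sampler's randomness and run it on $h_0$. Its queries and output form at most $Q+1$ sets that do not depend on $R$. Except with probability $(Q+1)\xi$, the two functions agree on all of them. In that case the run on $h_R$ is identical, and its output lies outside $\mathcal E_R$.

For the second claim, condition on whether the output lies in $\mathcal E_R$. This indicator has entropy at most $\log2$. By Eq. (1), the conditional score is at most $\Phi_{h_0}(1)$ outside $\mathcal E_R$ and at most $\Phi_{h_R}(1)$ inside. Finally, $\Phi_{h_0}(1)\ge0$. ∎

### 2.1 Proof of Theorem 3

Put $\eta=\min\{\varepsilon,1\}/14$ and
$$L=\lceil1/\eta\rceil,\qquad \delta=\eta^2/16,\qquad\lambda=\log(N/k),\qquad M=k\lambda,\qquad F=\varphi(1)\ge1.$$
We take $\lambda$ large in terms of $\eta$ alone, which fixes $C$. In particular, $M\le H_0\le M+k\le(1+\eta)M$.

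**Hinges.** Let $\hat\varphi$ be the piecewise linear interpolant of $\varphi$ at the multiples of $1/L$. By convexity and monotonicity,
$$\hat\varphi(\beta)=1+\sum_{l=1}^Lu_l(\beta-\tau_l)_+,\qquad\tau_l=\frac{l-1}L,\quad u_l\ge0.$$
Set $c_l=\sum_{j\le l}u_j\tau_j$, with $c_0=0$. The last linear piece has intercept $1-c_L$, which is nonnegative because $\varphi(\beta)/\beta$ is non-increasing. Its value at $1$ is $F$. Hence
$$c_L\le1,\qquad\sum_lu_l\le F,\qquad|\hat\varphi-\varphi|\le F/L\le\eta F.$$

**Layers.** Choose $\mathbb X=V_0\supseteq V_1\supseteq\dots\supseteq V_L$ with
$$|V_l|=\big\lceil Ne^{-(1-\eta)\lambda c_l}\big\rceil\ge ke^{\eta\lambda}.$$
Let $R$ contain each point independently with probability $q=e^{-\eta\lambda/2}$. Define
$$\gamma(a)=\begin{cases}e^{-a},&0\le a\le\eta,\\ e^{-\eta}(1+\eta-a)_+,&a\ge\eta,\end{cases}$$
and
$$g_R(Y)=\min\big\{1-\eta,\ 1-e^{-|Y\setminus R|/k}\,\gamma(|Y\cap R|/k)\big\},\qquad g_0(Y)=\min\big\{1-\eta,\ 1-e^{-|Y|/k}\big\}.$$
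The hard function and its decoy are
$$h_R(X)=M\sum_{l=1}^Lu_l\,g_R(X\cap V_l),\qquad h_0(X)=M\sum_{l=1}^Lu_l\,g_0(X\cap V_l).$$

**Lemma 4.** *The functions $g_R$ and $g_0$, and hence $h_R$ and $h_0$, are admissible. Moreover:*

1. *$g_R(Y)\le|Y|/k$ for all $Y$.*
2. *$g_R(Y)=1-\eta$ for every $k$-subset $Y$ of $R$.*
3. *$\Pr[g_R(Y)\ne g_0(Y)]\le e^{-\eta^2M/4}$ for every fixed $Y$.*

*Proof.* The function $\gamma$ is nonnegative, convex and non-increasing, with $\gamma(a)\le e^{-a}$. Write $a=|Y\cap R|/k$ and $b=|Y\setminus R|/k$. Before truncation, the marginal gains of $g_R$ are
$$e^{-b}\big(\gamma(a)-\gamma(a+1/k)\big)\quad\text{and}\quad e^{-b}(1-e^{-1/k})\gamma(a).$$
Both lie in $[0,1/k]$ and are non-increasing in $a$ and $b$. Truncation preserves admissibility, and $g_0$ is the case $R=\varnothing$. This proves admissibility and (1). Claim (2) follows from $\gamma(1)\le\eta$.

For (3), if $|Y|\ge k\log(1/\eta)$, then both functions equal $1-\eta$. Otherwise they can differ only if $|Y\cap R|>\eta k$. A union bound over subsets of $Y$ bounds the probability of this by
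$$2^{k\log(1/\eta)}q^{\eta k}\le e^{-\eta^2M/4}$$
for large $\lambda$. ∎

**Lemma 5.** *Let $t_l(X)=|X\cap V_l|/k$. For every continuous $\psi:[0,1]\to\mathbb R$,*
$$\log\sum_{X\in\mathcal X}\exp\Big(M\sum_lu_l\,\psi(t_l(X))\Big)\le M\Big(1+\sum_lu_l\max_{t\in[0,1]}\big(\psi(t)-\tau_lt\big)+2\eta\Big).$$

*Proof.* Give $x$ the weight $\omega_x=e^{(1-\eta)\lambda c_l}$, where $V_l$ is the deepest layer containing $x$. Each layer contributes at most $2N$ to $\sum_x\omega_x$. So for large $\lambda$,
$$\sum_{X\in\mathcal X}\prod_{x\in X}\omega_x\le\frac{(2(L+1)N)^k}{k!}\le e^M\big(2e(L+1)\big)^k\le e^{(1+\eta)M}.$$
Furthermore, since $c_L\le1$,
$$\log\prod_{x\in X}\omega_x=(1-\eta)M\sum_lu_l\tau_lt_l(X)\ge M\sum_lu_l\tau_lt_l(X)-\eta M.$$
Each summand in the lemma is therefore at most
$$\exp\Big(M\sum_lu_l\max_t\big(\psi(t)-\tau_lt\big)+\eta M\Big)\prod_{x\in X}\omega_x.$$
Summing over $X$ proves the claim. ∎

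**The profile of $h_R$.** By Lemma 4(1), Lemma 5 with $\psi(t)=\beta t$, and Eq. (3),
$$\Phi_{h_R}(\beta)\le M(\hat\varphi(\beta)+2\eta).$$

Call $R$ *typical* if $|R\cap V_l|\ge q|V_l|/2$ for $l=1,\dots,L$. By Chebyshev's inequality, this fails with probability at most $4Le^{-\eta\lambda/2}\le1/4$.

Let $R$ be typical. Given $\beta$, let $j$ be the largest index with $\tau_j\le\beta$. For large $\lambda$ we have $|R\cap V_j|\ge k$, and the number of $k$-subsets of $R\cap V_j$ is at least
$$\big(q|V_j|/(2k)\big)^k\ge e^{M(1-c_j-\eta)}.$$
By Lemma 4(2), each has value at least $(1-\eta)M\sum_{l\le j}u_l$. Since $\hat\varphi(\beta)=1-c_j+\beta\sum_{l\le j}u_l$, we get $\Phi_{h_R}(\beta)\ge M(\hat\varphi(\beta)-2\eta F)$. Altogether,
$$\big|\Phi_{h_R}(\beta)-M\hat\varphi(\beta)\big|\le2\eta FM\qquad\text{for all }\beta\in[0,1]. \tag{4}$$
It follows that $|\Phi_{h_R}-H_0\varphi|\le4\eta FH_0$, which is the first assertion of the theorem.

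**The sampler's score.** Lemma 5 with $\psi(t)=1-e^{-t}$, together with Eq. (3), gives
$$\Phi_{h_0}(1)\le M(\mathcal I[\hat\varphi]+2\eta).$$
By Lemma 4(3), Lemma 3 applies with $\xi=Le^{-\eta^2M/4}$. Since $Q\le e^{2\delta M}=e^{\eta^2M/8}$, we have $(Q+1)\xi\le\eta/2$ for large $\lambda$. By Markov's inequality, some typical $R$ has $p_R(\mathcal E_R)\le\eta$.

For this $R$, Lemma 3 and Eq. (4) yield
$$H(p_R)\le\log2+M\big(\mathcal I[\hat\varphi]+2\eta\big)+2\eta FM\le\mathcal I[\Phi_{h_R}]+7\eta FM.$$
Finally,
$$\mathcal I[\Phi_{h_R}]\ge(1-1/e)\Phi_{h_R}(1)\ge(1-1/e)(1-2\eta)FM\ge FM/2.$$
Hence $H(p_R)\le(1+14\eta)\,\mathcal I[\Phi_{h_R}]$. ∎

**Proof of Corollary 1.** Apply Theorem 3 with accuracy $\varepsilon'$ to the profile $\varphi(\beta)=\max\{1,\beta/\theta\}$, for which $\mathcal I[\varphi]=\rho(\theta)/\theta$. Then $H^*$ lies between $(1-\varepsilon')H_0/\theta$ and $(1+\varepsilon')H_0/\theta$, and
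$$H(p)\le(1+\varepsilon')\big(\rho(\theta)+\varepsilon'\big)H_0/\theta.$$
Take $\varepsilon'$ small in terms of $\varepsilon$. ∎

### 2.2 Proof of Theorem 4

**Construction for part (a).** Let $\phi(y)=-\log(1+e^{-y})$. Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$ such that

- $\chi(0)=1$ and $\chi=0$ outside $[-1,1]$;
- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.

Put $\Gamma(y,z)=\phi(y)+\kappa\chi(y)\psi(z)$. Everywhere, $0<\phi'<1$ and $\phi''<0$. On $[-1,1]$ these inequalities hold with a uniform margin. So we can fix an absolute constant $\kappa\in(0,1]$ for which, on all of $\mathbb R^2$ and for all choices of signs,
$$0\le(\partial_y\pm\partial_z)\Gamma\le1,\qquad(\partial_y\pm\partial_z)(\partial_y\pm\partial_z)\Gamma\le0. \tag{5}$$

Let $W=\kappa\sigma k/100$ and $T=W^2/k=\kappa^2\sigma^2k/10^4$. For large $C$ we have $T\ge\max\{100,\log(k+1)\}$ and $1\le W\le k/100$.

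Let $R$ be a uniformly random subset of $\mathbb X$, and write $d(X)=|X\cap R|-|X\setminus R|$. Define
$$h_R(X)=\sigma W\left[\Gamma\Big(\frac{|X|-k}W,\frac{d(X)}W\Big)-\phi\Big(-\frac kW\Big)\right].$$
Define $h_0$ in the same way, with $\phi$ in place of $\Gamma$. As a function of $|X\cap R|$ and $|X\setminus R|$, Eq. (5) says that $h_R$ has first derivatives in $[0,\sigma]$ and nonpositive second derivatives. So $h_R$ is admissible with gains in $[0,\sigma]$, and the same holds for $h_0$.

**The sampler misses the bonus.** The two functions differ at $X$ only if $|X|\le2k$ and $d(X)>W$. By Hoeffding's inequality this has probability at most $e^{-T/4}$. Suppose $Q\le e^{T/10}$. Since $|R|\ge N/2$ with probability at least $1/2$, Lemma 3 provides an $R$ with $|R|\ge N/2$ and
$$p_R(\mathcal E_R)\le2(Q+1)e^{-T/4}\le4e^{-3T/20}. \tag{6}$$

**The target collects the bonus.** We bound $u(d\ge2W)$ from below. This probability increases with $R$, so we may assume for this bound that $|R|=n=N/2\ge k$. Let $P_j=\binom nj\binom n{k-j}/\binom Nk$. Its largest value is $P_{\lceil k/2\rceil}\ge1/(k+1)$. For $k/2\le j<k/2+W$,
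$$\frac{P_{j+1}}{P_j}=\frac{k-j}{j+1}\cdot\frac{n-j}{n-k+j+1}\ge\Big(\frac{k-j}{j+1}\Big)^2\ge\Big(1-\frac{6W}k\Big)^2\ge e^{-24W/k}.$$
At most $2W$ such steps reach $j=\lceil k/2+W\rceil$. Hence $u(d\ge2W)\ge e^{-48T}/(k+1)$.

On $\mathcal X$, the function $h_0$ is constant. The function $h_R$ equals it outside $\mathcal E_R$, and exceeds it by $\kappa\sigma W=100T$ when $d\ge2W$. Consequently
$$p^*(\mathcal X\setminus\mathcal E_R)\le(k+1)e^{-52T}\le e^{-T}. \tag{7}$$
Eqs. (6) and (7) give $d_{\rm TV}(p_R,p^*)\ge1-e^{-T/10}$. Applying data processing to the indicator of $\mathcal E_R$ gives $D_{\rm KL}(p_R\,\|\,p^*)\ge T/2-\log2\ge T/10$. This proves (a) with $c=\kappa^2/10^5$.

**Part (b).** Reveal a uniform $k$-set one point at a time. Two choices of the next point can be coupled so that the final sets differ by at most one swap, which changes $h$ by at most $\sigma$. Each increment of the Doob martingale therefore lies in an interval of length $\sigma$. By Hoeffding's lemma,
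$$\mathbb E_u\,e^{t(h-\mathbb E_uh)}\le e^{t^2\sigma^2k/8}.$$
The case $t=1$ is the bound on $D_{\rm KL}(u\,\|\,p^*)$. For $w=p^*/u$, the case $t=2$ and Jensen's inequality give $\mathbb E_uw^2\le e^{\sigma^2k/2}$.

Now draw $Q$ independent uniform sets and return one of them with probability proportional to $e^h$. By Jensen's inequality, $X$ is returned with probability at least
$$u(X)\,\frac{Q\,w(X)}{w(X)+Q-1}\ge p^*(X)\Big(1-\frac{w(X)}Q\Big).$$
The total variation error is thus at most $\mathbb E_{p^*}w/Q=\mathbb E_uw^2/Q\le e^{\sigma^2k/2}/Q$. ∎
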